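\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\beta}^{(\delta)}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
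\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\smin}{\sigma_{\min}}

\title{The Condition Number of Implicit $\ell_{1+\delta}$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In overparameterized linear regression, variance reduced stochastic mirror descent (VRSMD) with an $\ell_{1+\delta}$ mirror map approaches the interpolant of minimum $\ell_{1+\delta}$ norm, which is nearly sparse for small $\delta$.
We ask how far an iterate with small training loss can be from this limit.
The answer is governed by a condition number $\K_\delta$, the global Lipschitz constant of the interpolant as a function of the response.
For an $n\times p$ Gaussian design with $\Lambda=\log(p/n)$ large and $\delta\le 1/(40\Lambda)$, we prove
\[
\K_\delta=\Lambda^{\frac{1+o(1)}{8\delta\Lambda+2/n}+\mathcal O(1)} .
\]
Thus the condition number is polylogarithmic when $\delta$ is of order $1/\Lambda$, and it then grows exponentially in $1/\delta$ until it saturates at $\Lambda^{n/2}$.
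The polylogarithmic range already suffices to recover sparse parameters with error polynomially small in $n/p$.
When $p/n$ and $\delta<1$ are fixed there is a phase transition: $\K_\delta$ is exponential in $n$ if $p/n<2$ and bounded if $p/n>2$.
\end{abstract}

\section{Introduction}
A linear model with more parameters than observations fits the data in many ways, and the training algorithm decides which fit is returned.
Mirror descent and its stochastic version return the interpolant that minimizes the mirror map \cite{gunasekar,azizan}.
Luo, Huo and Mei \cite{luo} proved this implicit regularization property for VRSMD.
They also showed that the mirror map $\|\cdot\|_{1+\delta}^{1+\delta}$ recovers a sparse parameter to relative accuracy $\xi$ when $\delta$ is taken of order at most $\xi/\log p$.

In practice one stops when the training loss is small.
For the Euclidean mirror map, the residual divided by the least singular value of the design bounds the distance to the limit. This is how Corollary 1 of \cite{luo} is proved.
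For the $\ell_{1+\delta}$ map the iterates move on a curved surface, and it is natural to ask what replaces the least singular value.
The same quantity measures how much the limit can move when the response is perturbed, so it tells us whether a small $\delta$ has a cost beyond slower optimization.
The classical bound for weighted pseudoinverses \cite{stewart,bental} applies here, but for Gaussian designs it is exponential in $n$ \cite{rademacher}.
The known Lipschitz bound for $\ell_{1+\delta}$-penalized regression \cite{pla} diverges as the penalty is removed.

Our main results, all for Gaussian designs, are the following.
\begin{itemize}
\item When $p/n$ is large, we determine the growth exponent of the condition number, including its leading constant (Theorem \ref{thm:main}).
\item When $p/n$ is fixed, we show that a dimension-free bound holds above $p=2n$ and fails exponentially below it (Theorem \ref{thm:two}).
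\item The bias on sparse parameters is exponentially small in $1/\delta$ (Theorem \ref{thm:sparse}). Hence one value of $\delta$ gives both accurate recovery and a polylogarithmic condition number (Corollary \ref{cor}).
\end{itemize}
For applications, this singles out $\delta$ of order $1/\log(p/n)$.
With this choice the training loss certifies the distance to the limit, for every response and every sampling order.

\textbf{Notation}.
The design $X\in\R^{n\times p}$ has rows $\mathbf x_i^T$, columns $\ba_j$, row space $\mathrm{col}(X^T)$ and null space $\mathcal N(X)$.
For an index set $I$, the matrix $X_I$ consists of the columns in $I$.
For a matrix, $\|\cdot\|$ is the operator norm and $\smin$ is the least singular value.
A matrix is called Gaussian if its entries are i.i.d.\ $N(0,1)$.
We write $g$ for a standard normal variable, $\varphi$ for its density, and $\Lambda=\log(p/n)$.

\textbf{Organization}.
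Section \ref{sec:form} sets up the problem.
Section \ref{sec:main} states the results on the condition number, and Section \ref{sec:further} applies them to sparse recovery.
Section \ref{sec:concl} lists open questions.
The appendix compares our results with earlier work and contains the proofs.

\section{Formulation and Algorithm}\label{sec:form}
\subsection{Formulation}
Let $X$ have rank $n<p$, and let $F(\bb)=\frac1n\sum_i f_i(\bb)$ with $f_i(\bb)=\frac12(\mathbf x_i^T\bb-y_i)^2$.
For $0<\delta<1$, the minimum mirror interpolant is
\[
\bd(\by)=\argmin_{\bb}\{\|\bb\|_{1+\delta}:X\bb=\by\}.
\]
For $\bl\in\R^n$, define
\[
\theta_j=\ba_j^T\bl,\qquad
\mathbf b(\bl)=\big(\sign(\theta_j)|\theta_j|^{1/\delta}\big)_{j\le p},\qquad
\mathcal M_\delta=\{\mathbf b(\bl):\bl\in\R^n\}.
\]
The Lagrange condition says that
\begin{equation}\label{eq:kkt}
\bb=\bd(\by)\quad\Longleftrightarrow\quad X\bb=\by\ \text{ and }\ \bb\in\mathcal M_\delta .
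\end{equation}

\subsection{VRSMD Algorithm}
Algorithm 1 of \cite{luo} runs $S$ epochs of $m$ steps.
Each step draws an index $i$ uniformly and updates
\[
\nabla\psi(\bb_{t+1})=\nabla\psi(\bb_t)-\eta\big[\nabla f_i(\bb_t)-\nabla f_i(\tilde\bb)+\nabla F(\tilde\bb)\big].
\]
The snapshot $\tilde\bb$ is the initial point in the first epoch, and afterwards a random iterate of the previous epoch.
Under Option I, each epoch continues from the last iterate, and the output $\bb^a$ is drawn uniformly from the $mS$ iterates.

We start from $\mathbf 0$ and take $\psi=\|\cdot\|_{1+\delta}^{1+\delta}$ or $\psi=\frac12\|\cdot\|_{1+\delta}^2$.
Every increment of $\nabla\psi$ lies in $\mathrm{col}(X^T)$, so every iterate lies in $\mathcal M_\delta$.
By \eqref{eq:kkt}, each iterate is the minimum mirror interpolant of its own fitted values.

\section{Conditioning of Implicit Regularization}\label{sec:main}
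We first define the quantity of interest.

\begin{definition}[Condition number]
\[
\K_\delta=\sup_{\by\ne\by'}\frac{\|\bd(\by)-\bd(\by')\|_2}{\|\by-\by'\|_2/\sqrt n}.
\]
\end{definition}

In the Euclidean case $\delta=1$ this is $\sqrt n/\smin(X)$.
The next proposition relates $\K_\delta$ to the algorithm and reduces it to a matrix problem.
Put $k=1/\delta-1>0$, and for a unit vector $\bl$ let
\[
w_j=|\theta_j|^{k},\qquad W=\diag(w_j),\qquad M_{\bl}=XWX^T,\qquad J_{\bl}=WX^TM_{\bl}^{-1}.
\]
Multiplying all weights by a positive constant does not change $J_{\bl}$.

\begin{proposition}\label{prop}
\textbf{(a)} $\K_\delta$ is the least constant such that
\[
\|\bb-\bd(\by)\|_2^2\le 2\K_\delta^2\,F(\bb)\qquad\text{for all }\by\in\R^n,\ \bb\in\mathcal M_\delta .
\]
In particular, this inequality holds for every VRSMD iterate.

\textbf{(b)} $\K_\delta\ge\sqrt n\,\|J_{\bl}\|$ whenever $M_{\bl}$ is invertible.
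If $M_{\bl}$ is invertible for all unit $\bl$, then $\K_\delta=\sqrt n\,\sup_{\bl}\|J_{\bl}\|$.
\end{proposition}

Our main theorem evaluates this supremum.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property.
Let $X$ be Gaussian with $n\ge C_\varepsilon$ and $C_\varepsilon n\le p\le e^n$, and define
\[
E_\delta=\frac{1}{8\delta\Lambda+2/n}.
\]
\textbf{(a)} With probability at least $1-6e^{-n}$, simultaneously for all $\delta\in(0,1)$,
\[
\K_\delta\le\Lambda^{(1+\varepsilon)E_\delta+2}.
\]
\textbf{(b)} For each $0<\delta\le1/(40\Lambda)$, with probability at least $1-\varepsilon$,
\[
\K_\delta\ge\Lambda^{(1-\varepsilon)E_\delta-2}.
\]
\end{theorem}

\begin{remark}
Write $\delta=1/(b\Lambda)$.
For bounded $b$, the upper bound depends on the dimensions only through a power of $\log(p/n)$.
For $1\ll b\ll n$ we get $\K_\delta=\Lambda^{(1+o(1))b/8}$, and for $b\gg n$ we get $\K_\delta=\Lambda^{(1+o(1))n/2}$.
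\end{remark}

The following informal count explains the exponent.
In a typical direction $\bl$, the $n$th largest $\theta_j^2$ is about $2\Lambda-\log\Lambda$.
Raising the top $n$ values by $x\log\Lambda$ has probability about $\Lambda^{-xn/2}$, and it makes these columns heavier than the rest by the factor $\Lambda^{x/(4\delta\Lambda)}$.
Giving these columns a singular value $\Lambda^{-E}$ costs a further factor $\Lambda^{-E}$.
The interpolant follows the corresponding singular direction only if the weight ratio exceeds $\Lambda^{2E}$.
The sphere has about $\Lambda^{n/2}$ essentially different directions.
Solving $x/(4\delta\Lambda)=2E$ and $xn/2+E=n/2$ gives $E=E_\delta$.

For moderate overparameterization there is a threshold that does not depend on $\delta$.

\begin{theorem}\label{thm:two}
Fix $\varrho>1$ and let $X$ be Gaussian with $p=\lceil\varrho n\rceil$.
There are $c,C>0$ depending only on $\varrho$ such that, with probability at least $1-Ce^{-cn}$, the following hold for all $\delta\in(0,1)$.

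\textbf{(a)} If $\varrho>2$, then $\K_\delta\le C^{1/\delta}$.

\textbf{(b)} If $\varrho<2$, then $\K_\delta\ge e^{cn}$.
\end{theorem}

\begin{remark}
The Euclidean condition number is bounded for every $\varrho>1$.
So for $1<\varrho<2$, lowering the norm exponent from $2$ by any amount changes a bounded condition number into an exponential one.
\end{remark}

\begin{remark}
Replacing $X$ by $\Sigma^{1/2}X$ multiplies $\K_\delta$ by at most $\|\Sigma^{-1/2}\|$.
Hence part (a) also applies to the row-correlated model with $p=5n$ that is simulated in \cite{luo}.
\end{remark}

\section{Consequences for Sparse Recovery}\label{sec:further}
For an $\ell_1$ error of $\xi\|\bb^o\|_1$ with $\xi\le 1$, Theorem 2 of \cite{luo} requires $\delta\le2\xi/\log p$.
For small $\xi$, Theorem \ref{thm:main}(b) shows that this choice makes $\K_\delta$ exponential in $\min\{1/\xi,n\}$.
A much larger $\delta$ is enough.
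Recall that $X$ is $s$-good with constant $\kappa<1/2$ if $\|\bu_I\|_1\le\kappa\|\bu\|_1$ for all $\bu\in\mathcal N(X)$ and $|I|\le s$.

\begin{theorem}[Sparse recovery]\label{thm:sparse}
\textbf{(a)} If $X$ is $s$-good with constant $\kappa$, then every $s$-sparse $\bb^o$ satisfies
\[
\|\bd(X\bb^o)-\bb^o\|_1\le2p\Big(\frac{\kappa}{1-\kappa}\Big)^{1/\delta}\|\bb^o\|_1 .
\]
\textbf{(b)} There are absolute constants $c,C>0$ such that, if $X$ is Gaussian and $p\ge Cn$, the following holds with probability at least $1-Ce^{-cn}$.
For all $\delta\le1/\Lambda$ and all $\bb^o$ with at most $cn/\Lambda$ nonzero entries,
\[
\|\bd(X\bb^o)-\bb^o\|_2\le e^{-1/\delta}\|\bb^o\|_2 .
\]
\end{theorem}

Combining the bias and the condition number gives a counterpart of Corollary 1 of \cite{luo} for the sparse mirror map.

\begin{corollary}\label{cor}
There are absolute constants $c,C>0$ with the following property.
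Let $X$ be Gaussian with $Cn\le p\le e^n$, and let $\delta=1/(b\Lambda)$ with $b\ge1$.
With probability at least $1-Ce^{-cn}$ over $X$, we have $\K_\delta\le\Lambda^{2+b/7}$ and the following hold.

\textbf{(a)} If $\by=X\bb^o+\mathbf e$, where $\bb^o$ has at most $cn/\Lambda$ nonzero entries and $\mathbf e$ is arbitrary, then every VRSMD iterate $\bb$ satisfies
\[
\|\bb-\bb^o\|_2\le(n/p)^b\|\bb^o\|_2+\Lambda^{2+b/7}\Big(\sqrt{2F(\bb)}+\|\mathbf e\|_2/\sqrt n\Big).
\]
\textbf{(b)} Let $L=\max_i\|\mathbf x_i\|_{1+1/\delta}^2$.
For every $\by$, Option I with $\psi=\frac12\|\cdot\|_{1+\delta}^2$ and $\eta=\delta/(48L)$ satisfies
\[
\E\|\bb^a-\bd(\by)\|_2^2\le\frac{\Lambda^{4+2b/7}}{mS}\Big[\frac{96L}{\delta}\|\bd(\by)\|_{1+\delta}^2+mF(\mathbf 0)\Big].
\]
\end{corollary}

Raising $b$ by one divides the bias bound by $p/n$ and multiplies the bound on the condition number by only $\log^{1/7}(p/n)$.

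\section{Conclusions and Future Research}\label{sec:concl}
The parameter $\delta$ trades sparsity against the stability of the limit itself, and for Gaussian designs we have found the exponent of this trade-off.
We did not optimize the constants $C_\varepsilon$ and $C$, and we report no experiments.
Three questions remain.

First, our lower bounds concern the worst pair of points of $\mathcal M_\delta$.
They do not say that a run of VRSMD on a typical response comes near such a pair. The local condition number at a random response may be much smaller.

Second, we do not know the order of $\K_\delta$ at the critical value $p=2n$.

Third, the proofs use rotation invariance. It would be useful to know which other designs have a polylogarithmic condition number at $\delta$ of order $1/\log(p/n)$.

\begin{thebibliography}{99}
\bibitem{gunasekar} S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, ``Characterizing implicit bias in terms of optimization geometry,'' ICML, 2018.
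\bibitem{azizan} N. Azizan and B. Hassibi, ``Stochastic gradient/mirror descent: Minimax optimality and implicit regularization,'' ICLR, 2019.
\bibitem{luo} Y. Luo, X. Huo, and Y. Mei, ``Implicit regularization properties of variance reduced stochastic mirror descent,'' arXiv:2205.00058.
\bibitem{stewart} G. W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol. 112, 1989.
\bibitem{bental} A. Ben-Tal and M. Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol. 139, 1990.
\bibitem{rademacher} L. Rademacher and C. Shu, ``The smoothed complexity of Frank--Wolfe methods via conditioning of random matrices and polytopes,'' arXiv:2009.12685.
\bibitem{pla} P. del Aguila Pla, S. Neumayer, and M. Unser, ``Stability of image-reconstruction algorithms,'' arXiv:2206.07128.
\bibitem{cdpw} A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Optimal stable nonlinear approximation,'' arXiv:2009.09907.
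\bibitem{woj} P. Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol. 10, 2010.
\bibitem{donhauser} K. Donhauser, N. Ruggeri, S. Stojanovic, and F. Yang, ``Fast rates for noisy interpolation require rethinking the effects of inductive bias,'' arXiv:2203.03597.
\bibitem{kb} G. Kur and P. Bizeul, ``Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity,'' arXiv:2603.28956.
\bibitem{kp} G. Kur and R. Pathak, ``Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity,'' arXiv:2607.07694.
\bibitem{egger} A. Egger and G. D. Taylor, ``Rate of convergence of the discrete P\'olya-1 algorithm,'' \emph{J. Approx. Theory}, vol. 75, 1993.
\bibitem{oliveira} R. I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol. 166, 2016.
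\bibitem{aco} D. Achlioptas and A. Coja-Oghlan, ``Algorithmic barriers from phase transitions,'' FOCS, 2008.
\bibitem{perry} A. Perry, A. Wein, A. Bandeira, and A. Moitra, ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{ds} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. Tropp, ``Finding structure with randomness,'' \emph{SIAM Review}, vol. 53, 2011.
\bibitem{szarek} S. Szarek, ``Condition numbers of random matrices,'' \emph{J. Complexity}, vol. 7, 1991.
\bibitem{gg} A. Garnaev and E. Gluskin, ``The widths of a Euclidean ball,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 277, 1984.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
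\bibitem{bcl} K. Ball, E. Carlen, and E. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol. 115, 1994.
\end{thebibliography}

\appendix
\section{Comparison with Earlier Work}

\textbf{Lipschitz bounds.}
Theorem 4 of \cite{pla} shows that $\ell_{1+\delta}$-penalized regression is locally Lipschitz in the response.
Its constant contains the reciprocal of the penalty level, so it does not cover interpolation.
The classical theory \cite{stewart,bental} bounds $\|J_{\bl}\|$ by $\max_{|B|=n}\|X_B^{-1}\|$ for arbitrary weights, and this maximum is exponentially large for Gaussian $X$ \cite{rademacher}.
Our upper bounds use the fact that mirror descent produces only an $n$-parameter family of weights.
Theorem \ref{thm:two}(b) is a short reduction to the result of \cite{rademacher}.
Lipschitz decoders are studied in general in \cite{cdpw}, where they are built by extension theorems.

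\textbf{Error bounds.}
The results of \cite{woj} for $\ell_1$ minimization, and of \cite{donhauser,kb,kp} for minimum norm interpolants, bound the distance from the estimator to a structured target.
In $\K_\delta$ both responses are arbitrary.
This is needed here, because with noisy data neither an iterate nor its limit need be sparse.
For a fixed instance with a unique $\ell_1$ solution, geometric convergence in $1/\delta$ is known in approximation theory \cite{egger}.
Theorem \ref{thm:sparse} is a uniform version with explicit constants.

\textbf{Techniques.}
Replacing a supremum over directions by an average, through Jensen's inequality, follows the PAC-Bayesian method; see for example \cite{oliveira}.
The lower bound uses planting and the second moment of a likelihood ratio, as in \cite{aco,perry}.

\section{Lemmas}
The first lemma collects published facts. Its constants are absolute except in (v).

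\begin{lemma}\label{lem:gauss}
Let $G$ be an $r\times q$ Gaussian matrix with $r\ge q\ge1$, and let $X$ be an $n\times p$ Gaussian matrix.
\begin{enumerate}
\item[(i)] \cite{ds} $\PP(\|G\|>\sqrt r+\sqrt q+t)\le e^{-t^2/2}$ for $t>0$.
\item[(ii)] \cite[Prop.~A.3]{hmt} With $d=r-q+1$, we have $\PP(\smin(G)\le x\sqrt r)\le(erx/d)^d\le e^rx^d$. (For $q=1$ this is the usual $\chi^2$ lower tail bound.)
\item[(iii)] \cite{szarek} If $r=q=n$ and $i\le n/2$, the $i$th smallest singular value of $G$ lies in $[ci/\sqrt n,Ci/\sqrt n]$ with probability at least $1-Ce^{-ci^2}$.
\item[(iv)] \cite{gg} If $p\ge 2n$, then with probability at least $1-Ce^{-cn}$, all $\bu\in\mathcal N(X)$ satisfy $\|\bu\|_2\le C\sqrt{\Lambda/n}\,\|\bu\|_1$.
\item[(v)] \cite[Thm.~1.4]{rademacher} If $p/n\ge\varrho>1$, then $\min_{|B|=n}\smin(X_B)\le e^{-cn}$ with probability at least $1-Ce^{-cn}$, where $c,C$ depend only on $\varrho$.
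\end{enumerate}
\end{lemma}

The next two lemmas are deterministic.
In both, $w_j\ge0$ are arbitrary weights such that $M=XWX^T$ is invertible, and $J=WX^TM^{-1}$.

\begin{lemma}\label{lem:split}
For an index set $T$ with $|T|\le n$, let $M_0=\sum_{j\notin T}w_j\ba_j\ba_j^T$, $\overline w=\max_{j\notin T}w_j$ and $\underline w=\min_{j\in T}w_j$.

\textbf{(a)} With the last term omitted if $T$ is empty,
\[
\|J\|\le\sqrt{\frac{\overline w}{\smin(M)}}+\frac{1+\sqrt{\|M_0\|/\smin(M)}}{\smin(X_T)} .
\]
\textbf{(b)} If $|T|=n$, $\underline w>0$, and $X_T$ is invertible and has a singular value $\sigma$ with $\sigma^2\underline w\ge4\|M_0\|$, then $\|J\|\ge1/(2\sigma)$.
\end{lemma}
\begin{proof}
For a unit vector $\bz$, let $\bmu=M^{-1}\bz$ and $\bu=J\bz=WX^T\bmu$.
Since $\bmu^TM_0\bmu\le\bz^TM^{-1}\bz$, we have
\[
\|\bu_{T^c}\|_2^2\le\overline w\,\bz^TM^{-1}\bz,\qquad
\|M_0\bmu\|_2^2\le\|M_0\|\,\bz^TM^{-1}\bz,\qquad
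X_T\bu_T=\bz-M_0\bmu .
\]
These relations give (a).
For (b), let $\bz$ be a left singular vector of $X_T$ for $\sigma$.
From $M\succeq\underline wX_TX_T^T$ we get $\bz^TM^{-1}\bz\le1/(\underline w\sigma^2)$, so $\|M_0\bmu\|_2\le1/2$.
Hence $\sigma\|\bu_T\|_2\ge\bz^TX_T\bu_T\ge1/2$.
\end{proof}

For $|B|=n$, let $\bu$ be a unit right singular vector of $X_B$ for $\smin(X_B)$, and define
\[
\Xi_B=\prod_{j\in B}|u_j|^{-1/n},\qquad
P_B^+=\prod_{j\in B}\max\{w_j,1\},\qquad
P_B^-=\prod_{j\in B}\min\{w_j,1\}.
\]

\begin{lemma}\label{lem:jacobi}
Suppose that any $n$ columns of $X$ are independent, $M\succeq nI$, and $\|\ba_j\|_2^2\le9n$ for all $j$.
Let $\pi_B=\det(X_B)^2\prod_{j\in B}w_j/\det M$.
Then $\pi_B\le1$ and
\[
\|J\|\le\sum_{|B|=n}\pi_B\|X_B^{-1}\|,\qquad
\pi_B\le9^nP_B^-,\qquad
\pi_B\le\frac{(P_B^+)^{1/n}\,\Xi_B^2}{\|X_B^{-1}\|^2}.
\]
\end{lemma}
\begin{proof}
By Cramer's rule and the Cauchy--Binet formula, $J=\sum_B\pi_BX_B^{-1}$, where $X_B^{-1}$ is padded with zero rows \cite{bental}.
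This gives the first inequality.

Assume $\pi_B>0$, and let $W_B=\diag(w_j)_{j\in B}$.
The matrix $Q=W_B^{1/2}X_B^TM^{-1}X_BW_B^{1/2}$ has determinant $\pi_B$.
It is a principal submatrix of an orthogonal projection, so $0\prec Q\preceq I$.
Since $Q_{jj}\le\min\{1,9w_j\}$, Hadamard's inequality gives the second bound.
Finally, for each $j\in B$,
\[
\pi_B^{-1}\ge\|Q^{-1}\|\ge(Q^{-1})_{jj}=\frac{(X_B^{-1}MX_B^{-T})_{jj}}{w_j}\ge\frac{u_j^2\|X_B^{-1}\|^2}{w_j}.
\]
The geometric mean over $j$ gives the third bound.
\end{proof}

\section{Proof of Proposition \ref{prop}}
\begin{proof}
By \eqref{eq:kkt}, $\mathcal M_\delta$ is the range of $\bd$, and $\bb=\bd(X\bb)$ on $\mathcal M_\delta$.
Since $2F(\bb)=\|X\bb-\by\|_2^2/n$, part (a) restates the definition.

The map $\mathbf b$ is injective and $C^1$, with derivative $\delta^{-1}WX^T$.
By \eqref{eq:kkt}, $Y=X\mathbf b$ is a bijection of $\R^n$ and $\bd=\mathbf b\circ Y^{-1}$.
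If $M_{\bl}$ is invertible, the inverse function theorem shows that $\bd$ is $C^1$ near $Y(\bl)$, with derivative $J_{\bl}$ there.
This gives the lower bound in (b).
If all $M_{\bl}$ are invertible, then by homogeneity $\bd$ is $C^1$ away from $\mathbf 0$, and each of its derivatives is some $J_{\bl}$.
It is continuous at $\mathbf 0$ because $\|\bd(\by)\|_{1+\delta}\le\|X^+\by\|_{1+\delta}$.
Integrating along segments gives the upper bound.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:upper}
In this section and the next, $0<\varepsilon\le1/8$, and $c,C$ are positive constants that depend at most on $\varepsilon$.
We assume that $n$ and $\Lambda$ are large in terms of all constants.
Note that $\Lambda\le n$, and that almost surely any $n$ columns are independent.

Let $\Omega$ be the event that
\begin{equation}\label{eq:omega}
\|\ba_j\|_2\le3\sqrt n\ \text{ for all }j,\qquad
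\|X_I\|^2\le4\Lambda|I|\ \text{ for all }|I|\ge n .
\end{equation}
Apply Lemma \ref{lem:gauss}(i) with $t=2\sqrt n$ (for a vector it holds without the term $\sqrt q$) and with $t=\sqrt{3\Lambda|I|}$.
Since $p\le e^n$ and $\binom pq\le e^{q(1+\Lambda)}$ for $q\ge n$, union bounds give $\PP(\Omega^c)\le2e^{-n}$.

Let $N(t)=p\,\PP(|g|>t)$.
Define $\tau_0$ by $N(\tau_0)=C_0n\log\Lambda$, where $C_0$ is a large absolute constant.
The standard estimates $-N'(t)/N(t)\le t+1$ for $t>0$ and $\varphi(t)/t\le\PP(|g|>t)\le2\varphi(t)/t$ for $t\ge1$ will be used repeatedly.
They give
\begin{equation}\label{eq:tau0}
\Lambda\le\tau_0^2\le2\Lambda,\qquad e^{\Lambda-\tau_0^2/2}\le C\sqrt\Lambda\log\Lambda .
\end{equation}
In this section and the next we normalize the weights as $w_j=(|\theta_j|/\tau_0)^k$.
The first lemma controls the light columns.

\begin{lemma}\label{lem:level}
On $\Omega$, outside an event of probability $e^{-n}$, the following hold for all unit $\bl$, all $k>0$ and all $|T|\le n$.
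In the notation of Lemma \ref{lem:split},
\[
M_{\bl}\succeq nI,\qquad \overline w\ge1,\qquad\|M_0\|\le C\Lambda\,\overline w\,\smin(M_{\bl}).
\]
If $k\ge6\Lambda$, then also $\|M_0\|\le n\Lambda^2\overline w$ and $\sum_j\min\{w_j,1\}\le Cn\log\Lambda$.
\end{lemma}
\begin{proof}
Let $\Delta=\Lambda^{-1/2}$.
For $t\in[0,\tau_0]$, both values $N(t\pm2\Delta)$ are within a factor $e^4$ of $N(t)$.
Take a $1/(2\Lambda)$-net of the unit sphere with at most $(6\Lambda)^n$ points.
For net points $\bl',\bmu'$ and $t'\in\Delta\mathbb Z\cap[-2\Delta,\tau_0+2\Delta]$, we require
\[
\#\{j:|\ba_j^T\bl'|>t',\ |\ba_j^T\bmu'|>\tfrac12\}\ge\tfrac12N(t'),\qquad
\#\{j:|\ba_j^T\bl'|>t'\}\le2N(t').
\]
Both counts are binomial.
Two symmetric slabs are positively correlated under the Gaussian measure (\v Sid\'ak's inequality), and hence so are their complements.
Thus the first count has mean at least $0.6N(t')$.
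By Chernoff's bound, each requirement fails with probability at most $\exp(-cC_0n\log\Lambda)$, with $c$ absolute.
For large $C_0$, all requirements hold outside an event of probability $e^{-n}$.

Let $\bl,\bmu$ be unit vectors with nearest net points $\bl',\bmu'$.
By \eqref{eq:omega}, fewer than $n$ indices have $|\ba_j^T(\bl-\bl')|>\Delta$, and the same holds for $\bmu-\bmu'$.
Fix $t\in[0,\tau_0]$ and let $I_t=\{j:|\theta_j|>t\}$.
Choosing $t'\in[t+\Delta,t+2\Delta]$ shows that at least $e^{-4}N(t)/2-2n\ge cN(t)$ indices in $I_t$ have $|\ba_j^T\bmu|\ge1/4$.
Choosing $t'\in[t-2\Delta,t-\Delta]$ shows that $|I_t|\le2e^4N(t)+n$.
Together with \eqref{eq:omega}, this gives
\[
n<|I_t|\le CN(t),\qquad cN(t)I\preceq\sum_{j\in I_t}\ba_j\ba_j^T\preceq C\Lambda N(t)I .
\]

Integrate against the probability measure $\nu(dt)=d(t/\tau_0)^k$ on $[0,\tau_0]$.
With $\overline N=\int N\,d\nu\ge N(\tau_0)$ and $M^-=\sum_j\min\{w_j,1\}\ba_j\ba_j^T$, we obtain
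\[
\sum_j\min\{w_j,1\}\le C\overline N,\qquad c\overline NI\preceq M^-\preceq C\Lambda\overline NI .
\]
Since $|I_{\tau_0}|>n$, we have $\overline w\ge1$, and therefore $M_0\preceq\overline wM^-$.
Also $M_{\bl}\succeq M^-$.
This proves the first three claims.
Finally, for $0<t\le\tau_0$,
\[
N(t)\le N(\tau_0)e^{(\tau_0+1)(\tau_0-t)}\le N(\tau_0)(\tau_0/t)^{3\Lambda}.
\]
So $\overline N\le2N(\tau_0)$ when $k\ge6\Lambda$, which proves the last two claims.
\end{proof}

The second lemma shows that columns cannot be both heavy and nearly dependent.

\begin{lemma}\label{lem:heavy}
There is a constant $C_2$ such that the following hold on $\Omega$, outside an event of probability $3e^{-n}$, for all unit $\bl$ and all $k>0$.
\begin{enumerate}
\item[(i)] Let $\tau_1^2=2\Lambda+2\log C_2$ and $T=\{j:|\theta_j|>\tau_1\}$. Then $|T|<n$, and $\smin(X_T)\ge\sqrt{n/\Lambda}/C_2$ if $T$ is nonempty.
\item[(ii)] For all $|B|=n$,
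\[
\|X_B^{-1}\|\,(P_B^+)^{\tau_0^2/k}(P_B^-)^{4\tau_0^2/k}\le H:=(C\sqrt\Lambda\log\Lambda)^{n/(1-\varepsilon)} .
\]
\item[(iii)] For all $|B|=n$, we have $\Xi_B\le p^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sqrt\Lambda\le\tau\le2\sqrt\Lambda$ and $|T|\le n$, define
\[
\phi(x)=\exp\big\{(1-\varepsilon)\tau(|x|-\tau)_+-2\tau(\tau-|x|)_+\big\},\qquad
\Phi_T(\bl)=\prod_{j\in T}\phi(\ba_j^T\bl).
\]

\emph{Step 1: from a supremum to an average.}
Let $\bl'$ be uniform on the sphere.
The cap $\|\bl'-\bl\|_2\le\Lambda^{-1/2}$ has probability at least $(3\sqrt\Lambda)^{-n}$.
Conditionally on the cap, $\bl'=\bl\cos\alpha+\bz\sin\alpha$, where $\bz$ is uniform on the unit sphere of $\bl^\perp$, $1-\cos\alpha\le1/(2\Lambda)$ and $0\le\sin\alpha\le\Lambda^{-1/2}$.
On $\Omega$, the conditional mean of $\sum_{j\in T}|\ba_j^T(\bl'-\bl)|$ is therefore at most
\[
\frac{2n\sqrt\Lambda}{2\Lambda}+\frac{n}{\sqrt\Lambda}\cdot\frac{3\sqrt n}{\sqrt{n-1}}\le\frac{5n}{\sqrt\Lambda}.
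\]
The function $\log\phi$ is $4\sqrt\Lambda$-Lipschitz.
So Jensen's inequality gives, on $\Omega$,
\[
\sup_{\bl}\Phi_T(\bl)\le(3e^{20}\sqrt\Lambda)^n\,\E_{\bl'}\Phi_T(\bl').
\]

\emph{Step 2: the first moment.}
We have $\phi(x)\varphi(x)\le\varphi(\tau)e^{-\varepsilon\tau||x|-\tau|}$, and $\phi(x)\ge1$ for $|x|\ge\tau$.
Hence $\varphi(\tau)/\tau\le\E\phi(g)\le C\varphi(\tau)/\tau$, and the probability density proportional to $\phi\varphi$ is bounded by $\tau$.
Let $\widetilde G$ be an $n\times q$ matrix with independent entries, which have this density in the first row and are standard normal elsewhere.
Let $U\ge0$ be any function of the singular values.
Step 1, rotation invariance and $\binom pq\le e^{\Lambda q+n}$ give, for $1\le q\le n$,
\begin{equation}\label{eq:first}
\E\Big[\mathbf 1_\Omega\max_{|T|=q}\sup_{\bl}U(X_T)\Phi_T(\bl)\Big]
\le C_1^n\,\Lambda^{(n-q)/2}\,e^{q(\Lambda-\tau^2/2)}\,\E U(\widetilde G),
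\end{equation}
where $C_1\ge1$ depends only on $\varepsilon$.

\emph{Proof of (i).}
Take $C_2=e^3C_1$ and $\tau=\tau_1$.
For $q=n$ let $U=1$.
For $q<n$ let $U$ be the indicator of $\smin<\sqrt{n/\Lambda}/C_2$.
Deleting the first row and applying Lemma \ref{lem:gauss}(ii) gives $\E U(\widetilde G)\le e^n(C_2\sqrt\Lambda)^{-(n-q)}$.
In both cases the right side of \eqref{eq:first} is at most $(eC_1/C_2)^n=e^{-2n}$.
If (i) fails, then $U(X_T)\Phi_T(\bl)\ge1$ for some $\bl$ and some set $T$ of size between $1$ and $n$.
On $\Omega$ this has probability at most $ne^{-2n}\le e^{-n}$.

\emph{Proof of (ii).}
Take $\tau=\tau_0$, $q=n$ and $U=\smin^{-(1-\varepsilon)}$.
If $\smin(\widetilde G)\le x$, then some column is within $\sqrt n\,x$ of the span of the others.
A unit normal to that span has a coordinate of size at least $n^{-1/2}$, so the signed distance has conditional density at most $\sqrt n\,\tau$.
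Thus $\PP(\smin(\widetilde G)\le x)\le2n^2\tau x\le n^3x$, and $\E U(\widetilde G)\le n^3/\varepsilon$.
By \eqref{eq:first}, \eqref{eq:tau0} and Markov's inequality, outside an event of probability $e^{-n}$,
\[
\|X_B^{-1}\|^{1-\varepsilon}\,\Phi_B(\bl)\le(C\sqrt\Lambda\log\Lambda)^n\qquad\text{for all }B,\bl .
\]
The inequality $x-1\ge\log x$ at $x=|\theta_j|/\tau_0$ shows that $\Phi_B(\bl)\ge(P_B^+)^{(1-\varepsilon)\tau_0^2/k}(P_B^-)^{2\tau_0^2/k}$.
Raising to the power $1/(1-\varepsilon)\le2$ and using $P_B^-\le1$ proves (ii).

\emph{Proof of (iii).}
For fixed $B$, the vector $\bu$ is uniform on the sphere up to sign.
A standard Gaussian vector $\mathbf g\in\R^n$ has independent length and direction, so
\[
\E\,\Xi_B^{n/2}=\frac{(\E|g|^{-1/2})^n}{\E\|\mathbf g\|_2^{-n/2}}\le(2n^{1/4})^n .
\]
The failure probability is at most $(ep/n)^n(2n^{1/4}p^{-3/2})^n\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
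We work on $\Omega$ and the events of Lemmas \ref{lem:level} and \ref{lem:heavy}, which together have probability at least $1-6e^{-n}$.
By Proposition \ref{prop}, it suffices to bound $\sqrt n\|J_{\bl}\|$ for each unit $\bl$.

\emph{Case $E_\delta\le\varepsilon n$.}
Apply Lemma \ref{lem:split}(a) to the set $T$ of Lemma \ref{lem:heavy}(i).
With Lemma \ref{lem:level}, this gives
\[
\sqrt n\|J_{\bl}\|\le\sqrt{\overline w}+C_2\sqrt\Lambda\big(1+\sqrt{C\Lambda\overline w}\big)\le\Lambda^2(\tau_1/\tau_0)^{k/2}.
\]
By \eqref{eq:tau0},
\[
\log\frac{\tau_1}{\tau_0}\le\frac{\tau_1^2-\tau_0^2}{2\tau_0^2}\le(1+\varepsilon)\frac{\log\Lambda}{4\Lambda}.
\]
Also $k/(8\Lambda)\le1/(8\delta\Lambda)=E_\delta/(1-2E_\delta/n)\le E_\delta/(1-2\varepsilon)$.
Hence $\K_\delta\le\Lambda^{(1+4\varepsilon)E_\delta+2}$.

\emph{Case $E_\delta>\varepsilon n$.}
Now $1/\delta\ge8\varepsilon n\Lambda$, so $k\ge32\Lambda\ge16\tau_0^2$.
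Set
\[
\vartheta=\frac1{1+2n\tau_0^2/k},\qquad\alpha=\frac{1-\vartheta}2=\frac{\vartheta n\tau_0^2}{k}\le\frac12 .
\]
For $\pi_B>0$, write $\pi_B\le\pi_B^{1/2}\pi_B^\alpha$, and apply the two bounds on $\pi_B$ from Lemma \ref{lem:jacobi} to the two factors.
By Lemma \ref{lem:heavy}(iii) and (ii),
\[
\pi_B\|X_B^{-1}\|\le3^n(P_B^-)^{1/2}\,p^3\Big[\|X_B^{-1}\|(P_B^+)^{\tau_0^2/k}\Big]^{\vartheta}
\le3^np^3H^{\vartheta}(P_B^-)^{1/4}.
\]
Lemma \ref{lem:level}, used with the exponent $k/4\ge6\Lambda$, gives
\[
\sum_B(P_B^-)^{1/4}\le\frac1{n!}\Big(\sum_j\min\{w_j,1\}^{1/4}\Big)^n\le(C\log\Lambda)^n .
\]
Since $p\le e^n$, summing over $B$ yields
\[
\K_\delta\le(C\log\Lambda)^{3n}\,\Lambda^{n\vartheta/(2-2\varepsilon)} .
\]
Here $n\vartheta/2=(2/n+4\tau_0^2/k)^{-1}\le(2\Lambda/\tau_0^2)E_\delta$, so the second factor is at most $\Lambda^{(1+3\varepsilon)E_\delta}$.
The first factor is at most $\Lambda^{\varepsilon^2n}\le\Lambda^{\varepsilon E_\delta}$.

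In both cases $\K_\delta\le\Lambda^{(1+4\varepsilon)E_\delta+2}$.
Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}
We need a direction in which $n$ columns stand above all the others and have a singular value of prescribed size.

\begin{lemma}\label{lem:plant}
There is a constant $C_3\ge1$ with the following property.
Let $1\le h\le\Lambda/C_3$ and $(C_3h/\Lambda)^{n/2}\le\sigma\le\sqrt n$.
With probability at least $1-\varepsilon/2$, there are a unit vector $\bl$ and a set $T$ of size $n$ such that
\[
\max_{j\notin T}|\theta_j|\le h^{-1/(4\Lambda)}\min_{j\in T}|\theta_j|,
\]
and $X_T$ has a singular value in $[\sigma/C_3,C_3\sigma]$.
\end{lemma}
\begin{proof}
Call this event $\mathcal E$.
We choose a large constant $K$ below, and then $C_3\ge eK^4$ large.
Set
\[
\tau_-^2=2\Lambda-\log\Lambda+2\log K,\qquad\tau_+^2=\tau_-^2+\log h+1,\qquad\rho=\min\{\sigma,n^{-1/2}\}.
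\]
Then
\begin{equation}\label{eq:param}
\PP(|g|>\tau_-)\le\frac n{Kp},\qquad
\omega:=e^{\tau_+^2/2-\Lambda}=K\sqrt{eh/\Lambda}\le\frac1K .
\end{equation}
In particular, $\tau_+^2\le2\Lambda\le2n$.

\emph{Step 1: a planted law.}
Split the column indices into $n$ fixed blocks with sizes between $p/(2n)$ and $2p/n$.
Define a law $\QQ$ for $X$ as follows.
Draw a uniform orthonormal pair $f=(\bl,\bv)$, and put
\[
A=(1-n^{-2})\bl\bl^T+(1-\rho^2)\bv\bv^T .
\]
In each block, pick one index uniformly and draw its column from $N(\pm\tau_+\bl,I-A)$ with a uniform sign.
Draw every other column from the standard Gaussian law conditioned on $|\ba^T\bl|\le\tau_-$.
Given $f$, all these choices are independent.
Let $T$ be the set of picked indices.

\emph{Step 2: $\QQ(\mathcal E)\ge1-\varepsilon/8$.}
With probability tending to one, all $j\in T$ have $|\theta_j|\ge\tau_+-n^{-3/4}$, and hence $\theta_j^2\ge\tau_-^2+\log h$.
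The required gap follows from $\tau_-^2/(\tau_-^2+\log h)\le h^{-1/(2\Lambda)}$.

In an orthonormal basis starting with $\bl,\bv$, we have $X_T=\diag(1,\rho,1,\ldots,1)Z$.
The first row of $Z$ is $(\theta_j)_{j\in T}$, and its other rows are independent standard Gaussian vectors.

Suppose $\sigma\ge n^{-1/2}$.
The matrix $X_T$ differs from a Gaussian matrix $G$ in two rows.
By interlacing, its $i$th smallest singular value lies between the $(i-2)$th and $(i+2)$th smallest singular values of $G$.
Take $i=\lceil\sigma\sqrt n/4\rceil+i_0$ with a large constant $i_0$.
Lemma \ref{lem:gauss}(iii) gives a singular value in $[\sigma/C,C\sigma]$ with probability at least $1-\varepsilon/10$.

Suppose $\sigma<n^{-1/2}$, so that $\rho=\sigma$.
The distance from the second row of $Z$ to the span of its other rows is $|g|$ for a standard normal $g$.
The second column of $Z^{-1}$ has length $1/|g|$, so
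\[
\frac1{\sigma|g|}\le\|X_T^{-1}\|\le\frac1{\sigma|g|}+\|Z^{-1}\| .
\]
After multiplication on the right by an independent uniform orthogonal matrix, $Z$ has the law of a Gaussian matrix whose first row is rescaled to length $\|(\theta_j)_{j\in T}\|_2$.
With probability tending to one this rescaling lengthens the row, which cannot decrease $\smin$.
By Lemma \ref{lem:gauss}(ii) with $d=1$, with probability at least $1-\varepsilon/10$ we have both $\|Z^{-1}\|\le C\sqrt n\le C/\sigma$ and $1/C\le|g|\le C$.
Then $\smin(X_T)$ is within a constant factor of $\sigma$.
The constants in this step do not depend on $K$ or $C_3$, so the claim follows for large $C_3$.

\emph{Step 3: the second moment of one block.}
Let $\ell_\pm$ and $\ell_0$ be the densities of $N(\pm\tau_+\bl,I-A)$ and $N(0,I-A)$ relative to the standard Gaussian law, and let $\ell=(\ell_++\ell_-)/2$.
Given $f$, a block of size $r$ has likelihood ratio
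\[
\mathcal L_f=\frac1r\sum_{j}\ell(\ba_j)\prod_{i\ne j}\frac{\mathbf 1\{|\ba_i^T\bl|\le\tau_-\}}{\PP(|g|\le\tau_-)}
\le\frac{e^{4/K}}r\sum_j\ell(\ba_j),
\]
where the indices run over the block and the inequality uses \eqref{eq:param}.
Let $f'=(\bl',\bv')$ be another orthonormal pair, and mark its objects with primes.
A Gaussian integral gives
\[
D:=\E[\ell_0\ell_0']=\det(I-AA')^{-1/2}.
\]
Completing the square shows that $\ell'_\pm$ is a translate of $\ell_0'$ multiplied by $\exp\{\tau_+^2/(2-2n^{-2})\}\le e^{\tau_+^2/2+1}$.
The function $\ell_0'$ is even and log-concave.
By Anderson's inequality, its mean under $N(\bz,I-A)$ is largest at $\bz=\mathbf 0$.
Hence $\E[\ell\ell']\le e^{\tau_+^2/2+1}D\le6\omega rD$, and
\begin{equation}\label{eq:gamma}
\Gamma:=\E[\mathcal L_f\mathcal L_{f'}]\le e^{8/K}(1+6\omega D).
\end{equation}

Let $R$ be the $2\times2$ matrix of inner products between the pairs $f$ and $f'$.
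Let $V=\det(I-R^TR)^{1/2}$, which is the volume spanned by the four vectors.
The matrices $A,A'$ are dominated by the projections onto the two planes, so $D\le1/V$.
Also, $\ell_0$ is a product of a function of $\ba^T\bl$ that is at most $n$ and a function of $\ba^T\bv$.
This gives $D\le n^2(1-(1-\rho^2)^2\langle\bv,\bv'\rangle^2)^{-1/2}$.
With $V_1=\dist(\bv',\spn(\bv))$, we conclude that
\begin{equation}\label{eq:D}
D\le\min\Big\{\frac1V,\ \frac{n^2}{\max\{\rho,V_1\}}\Big\}.
\end{equation}

We claim that for any fixed $\epsilon_0>0$, if $K$ is large enough, then
\begin{equation}\label{eq:claim}
\Gamma\le\max\{V^{-\epsilon_0},\,24\omega D\}.
\end{equation}
If $6\omega D\ge1$, this follows from \eqref{eq:gamma}.
If $6\omega D<1$ and $V^2\le3/4$, then $\Gamma\le e^{8/K}(1+\min\{1,6/(KV)\})$.
This is at most $4$, which settles $V\le4^{-1/\epsilon_0}$.
On $4^{-1/\epsilon_0}\le V\le\sqrt3/2$ it tends to $1$ uniformly as $K\to\infty$, which settles that range.

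It remains to treat $V^2>3/4$, where $\|R\|^2\le1-V^2<1/4$.
The ratio $\mathcal L_f$ is a bounded even function, with mean one, of the $2r$ standard normal variables $(\ba_j^T\bl,\ba_j^T\bv)$.
Let $c_d$ be the squared norm of its Hermite component of degree $d$, so that $c_0=1$ and $c_1=0$.
Components of $\mathcal L_f$ and $\mathcal L_{f'}$ of different degrees are orthogonal.
Those of degree $d$ have inner product at most $\|R\|^dc_d$, with equality when $R=I/2$ \cite[Ch.~4]{janson}.
At $R=I/2$ we have $V=3/4$, so \eqref{eq:gamma} gives $\sum_{d\ge2}2^{-d}c_d\le e^{16/K}-1$.
Therefore
\[
\Gamma\le1+4\|R\|^2(e^{16/K}-1)\le1+8(e^{16/K}-1)\log(1/V)\le V^{-\epsilon_0}
\]
for large $K$. This proves \eqref{eq:claim}.

\emph{Step 4: removing the planting.}
Let $f,f'$ be independent and uniform.
Factor $V=V_1V_2V_3$, where $V_1V_2=\dist(\bv',\spn(\bv,\bl))$ and $V_3=\dist(\bl',\spn(\bv,\bl,\bv'))$.
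The squares $V_i^2$ are independent beta variables with parameters $(\frac{n-1}2,\frac12)$, $(\frac{n-2}2,\frac12)$ and $(\frac{n-3}2,1)$.
In particular, $\PP(V_i\le t)\le t^{n-i}$.
It follows that $\E V^{-\epsilon_0n}\le(1-2\epsilon_0)^{-3}$ for $\epsilon_0<1/2$.
Use the first bound in \eqref{eq:D} for $n-4$ factors of $D^n$ and the second bound for the other four:
\[
\E D^n\le n^8\cdot\frac{n-2}2\cdot(n-3)\cdot(n-1)\int_0^1\frac{t^2\,dt}{\max\{\rho,t\}^4}\le\frac{n^{11}}\rho .
\]
The blocks are independent under $\PP$, each satisfies \eqref{eq:claim}, and $1/\rho\le\sqrt n\,(C_3h/\Lambda)^{-n/2}$.
Thus
\[
\E\Big(\frac{d\QQ}{d\PP}\Big)^2\le\E V^{-\epsilon_0n}+(24\omega)^n\E D^n
\le(1-2\epsilon_0)^{-3}+n^{12}\big(24K\sqrt{e/C_3}\big)^n .
\]
Choose $\epsilon_0$, then $K$, then $C_3$ so that this is at most $1+\varepsilon/8$.
By the Cauchy--Schwarz inequality, $\PP(\mathcal E)\ge\QQ(\mathcal E)^2/(1+\varepsilon/8)\ge1-\varepsilon/2$.
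\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We have $k\ge39\Lambda$.
Let $E=(8\Lambda/k+2/n)^{-1}$, so that $E\ge4$ and $E\ge(1-\delta)E_\delta$.
Choose
\[
h=(\Lambda/C_3)^{1-2E/n},\qquad\sigma=2C_3\Lambda\sqrt n\,(\Lambda/C_3)^{-E}.
\]
Since $1-2E/n=8\Lambda E/k\in(0,1)$, we have
\[
(C_3h/\Lambda)^{n/2}=(\Lambda/C_3)^{-E}=h^{-k/(8\Lambda)} .
\]
So Lemma \ref{lem:plant} applies.
With probability at least $1-\varepsilon$, its conclusion holds together with that of Lemma \ref{lem:level}.
The singular value $\sigma'\in[\sigma/C_3,C_3\sigma]$ then satisfies
\[
\sigma'^2\,\underline w\ge4n\Lambda^2h^{-k/(4\Lambda)}\underline w\ge4n\Lambda^2\overline w\ge4\|M_0\| .
\]
Lemma \ref{lem:split}(b) and Proposition \ref{prop} give
\[
\K_\delta\ge\frac{\sqrt n}{2C_3\sigma}=\frac{(\Lambda/C_3)^E}{4C_3^2\Lambda}\ge\Lambda^{(1-\varepsilon)E_\delta-2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:two}}
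\begin{proof}
Here $w_j=|\theta_j|^k$, constants depend on $\varrho$, and we may assume that $n$ is large.

\textbf{(a)}
Let $q=\lfloor p/2\rfloor$, so that $q-n\ge cn$.
Apply Lemma \ref{lem:gauss}(i) and (ii), with a union bound over at most $2^p$ sets.
With probability at least $1-2e^{-n}$, we have $\|X\|\le C\sqrt n$, and $\smin(X_I)\ge c\sqrt n$ for all $I$ of size $q$ or $\lfloor n/2\rfloor$.

Fix a unit $\bl$ and order the indices by decreasing $|\theta_j|$.
The last $q$ values have Euclidean norm at least $c\sqrt n$, so one of them has size at least a constant $c'>0$.
Since $2q\le p$, the first $q$ values all have size at least $c'$.
Hence $M_{\bl}\succeq c^2(c')^knI$.
Let $T$ consist of the first $\lfloor n/2\rfloor$ indices.
For $j\notin T$ we have $|\theta_j|\le\|X\|/\sqrt{|T|}\le C'$.
Thus $\overline w\le(C')^k$ and $\|M_0\|\le C^2(C')^kn$.
Lemma \ref{lem:split}(a) gives $\sqrt n\|J_{\bl}\|\le C''(C'/c')^{k/2}$, and the claim follows because $k+1=1/\delta$.

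\textbf{(b)}
Fix $|B|=n$.
There are $p-n\le n-1$ columns outside $B$, and almost surely no column in $B$ lies in their span.
So there is a unit $\bl$ that is orthogonal to every column outside $B$ and to no column in $B$.
For this $\bl$ the weights are supported exactly on $B$.
Therefore $M_{\bl}$ is invertible, and $J_{\bl}$ is $X_B^{-1}$ padded with zero rows.
By Proposition \ref{prop}, $\K_\delta\ge\sqrt n\max_B\|X_B^{-1}\|$.
Now apply Lemma \ref{lem:gauss}(v).
\end{proof}

\section{Proofs of Theorem \ref{thm:sparse} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\bb=\bd(X\bb^o)$ and $\bu=\bb-\bb^o\in\mathcal N(X)$, and let $I$ be the support of $\bb^o$.
By \eqref{eq:kkt}, $\sum_j\sign(\beta_j)|\beta_j|^\delta u_j=0$.
Since $\beta_j=u_j$ outside $I$, H\"older's inequality gives
\begin{equation}\label{eq:bias}
p^{-\delta}\|\bu_{I^c}\|_1^{1+\delta}\le\sum_{j\notin I}|u_j|^{1+\delta}\le\sum_{j\in I}|\beta_j|^\delta|u_j| .
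\end{equation}

\textbf{(a)}
We have $\|\bu_I\|_1\le\frac\kappa{1-\kappa}\|\bu_{I^c}\|_1$ and $\|\bb\|_\infty\le\|\bb\|_{1+\delta}\le\|\bb^o\|_1$.
So \eqref{eq:bias} gives $\|\bu_{I^c}\|_1\le p(\frac\kappa{1-\kappa})^{1/\delta}\|\bb^o\|_1$.
The claim follows from $\|\bu\|_1\le2\|\bu_{I^c}\|_1$.

\textbf{(b)}
By Lemma \ref{lem:gauss}(iv), $\|\bu\|_2\le\zeta\|\bu\|_1$ with $\zeta=C\sqrt{\Lambda/n}$.
We may assume $s=|I|\ge1$. Choose $c$ so small that $2\zeta\sqrt s\le e^{-4}$.
Then $\|\bu_I\|_1\le\|\bu\|_1/2$, and so $\|\bu\|_2\le2\zeta\|\bu_{I^c}\|_1$.
The right side of \eqref{eq:bias} is at most $s^{(1-\delta)/2}\|\bb\|_2^\delta\|\bu\|_2$.
Hence $\|\bu_{I^c}\|_1\le ps^{-1/2}(2\zeta\sqrt s)^{1/\delta}\|\bb\|_2$.
For large $\Lambda$ and $1/\delta\ge\Lambda$, it follows that
\[
\|\bu\|_2\le4\zeta^2p\,(2\zeta\sqrt s)^{1/\delta-1}\|\bb\|_2
\le4C^2\Lambda e^{\Lambda+4-4/\delta}\|\bb\|_2\le\tfrac12e^{-1/\delta}\|\bb\|_2 .
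\]
Now use $\|\bb\|_2\le\|\bb^o\|_2+\|\bu\|_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By enlarging $C$ we may assume that $n$ is large.
Since $E_\delta\le b/8$, Theorem \ref{thm:main}(a) with $\varepsilon=1/7$ gives $\K_\delta\le\Lambda^{2+b/7}$.

For (a), pass from $\bb$ to $\bd(\by)$, then to $\bd(X\bb^o)$, then to $\bb^o$.
The three distances are bounded by Proposition \ref{prop}(a), the definition of $\K_\delta$, and Theorem \ref{thm:sparse}(b).

For (b), we use Proposition 1(a) of \cite{luo}.
It applies when the $f_i$ are convex and $L$-smooth and $\psi$ is $\alpha$-strongly convex, both in the same norm.
For $\eta=\alpha/(48L)$, initial point $\mathbf 0$ and any interpolant $\bb^*$, it states that
\[
\E F(\bb^a)\le\frac{96L}{\alpha mS}\Big[D_\psi(\bb^*,\mathbf 0)+\frac{\alpha m}{192L}F(\mathbf 0)\Big],
\]
where $D_\psi$ is the Bregman divergence.
In the norm $\|\cdot\|_{1+\delta}$, each $f_i$ is $L$-smooth by H\"older's inequality, and $\psi$ is $\delta$-strongly convex \cite{bcl}.
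Take $\bb^*=\bd(\by)$, so that $D_\psi(\bb^*,\mathbf 0)=\frac12\|\bd(\by)\|_{1+\delta}^2$, and apply Proposition \ref{prop}(a).
\end{proof}

\end{document}
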